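# FINITE INTERSECTIONS OF PROX-REGULAR SETS: CHARACTERIZATION AND NUMBER OF FACTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersection of uniformly prox-regular sets need not be prox-regular. We ask which sets arise as finite intersections of this kind, and how many factors they require. We first prove that a nonempty closed subset of $\mathbb R^n$ is such an intersection if and only if its complement is a union of open balls of a common radius, and that $n+1$ factors always suffice. The factors can be taken to be sublevel sets of Lipschitz semiconvex functions whose subgradients stay away from zero near the level zero, and for such constraints $n+1$ is optimal. We then exhibit a topological obstruction for arbitrary prox-regular factors. The number of factors needed to represent all closed subsets of a compact connected smooth hypersurface, with a common radius of prox-regularity, is exactly one plus the genus of its unit normal bundle. Consequently, for $n\ge2$ some subsets of $\mathbb R^n$ require $\lfloor (n+3)/2\rfloor$ factors. In an infinite-dimensional Hilbert space every finite number occurs, and the characterization by balls fails.

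**Key words.** prox-regular set, positive reach, $r$-convex set, semiconvexity, error bound, Borsuk–Ulam theorem

**AMS subject classifications.** 49J52, 52A30, 55M20, 90C34

## 1. Introduction

Uniformly prox-regular sets, also called sets of positive reach, have a single-valued continuous metric projection on a tube of fixed width [7, 15, 20]. For this reason they replace convex sets in many projection methods and in the theory of sweeping processes. The sets met there are usually given as intersections, and here the analogy with convexity breaks down. Two prox-regular subsets of the plane can meet exactly in a convergent sequence together with its limit (see [2] and [1, Example 2]).

Work on intersections has concentrated on hypotheses that exclude this behavior. Conditions on normal cones go back to Federer [7]. Adly, Nacry, and Thibault [1] obtained verifiable qualification conditions, with explicit radii, for systems of semiconvex inequalities and for intersections in Hilbert spaces. Rmoutil and Zajíček [17] recently treated two sets whose union is also prox-regular.

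Without such hypotheses, one property is known to survive. An intersection of $r$-prox-regular sets is *$r$-convex*, that is, its complement is a union of open balls of radius $r$. This notion is due to Perkal [14]. It is compared with prox-regularity in [4, 5, 9], and the related exterior sphere conditions are studied in [12, 13]. Conversely, an $r$-convex set is the intersection of the complements of its exterior balls, but this uses infinitely many factors in general. The closest finiteness result known to us is due to Rataj and Zajíček [16, Theorem 5.9]. They cover the boundary of a set that is already prox-regular, locally, by semiconcave hypersurfaces, one for each point of a $1/4$-net of the unit sphere.

This paper addresses the following question: *which sets are finite intersections of uniformly prox-regular sets, and how many factors are needed?* The second part is analogous to the problem of bounding the number of inequalities that describe a basic semialgebraic set (see [19]). To our knowledge, neither part has been considered for prox-regular sets.

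Section 2 collects preliminaries. In section 3 we show that every nonempty $r$-convex subset of $\mathbb R^n$ is the intersection of $n+1$ sets which are $\delta_nr$-prox-regular, where $\delta_n>0$ depends only on $n$. Each factor is defined by a single regular semiconvex constraint (Definition 2.4). For such constraints the number $n+1$ is optimal. The representation also satisfies a Hölder error bound with the best possible exponent.

Section 4 deals with arbitrary prox-regular factors. For the closed subsets of a compact connected smooth hypersurface, we determine the exact number of factors needed when a common radius is required. It is two for a disk or a sphere, and three for a Möbius band. In section 5 we deduce that, for $n\ge 2$, the largest number needed in $\mathbb R^n$ lies between $\lfloor (n+3)/2\rfloor$ and $n+1$, and that no bound exists in infinite dimensions. Section 6 gives an application to semi-infinite optimization.

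## 2. Notation and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space. The open and closed balls are denoted by $B(x,r)$ and $B[x,r]$, and $\mathbb S^k$ is the unit sphere of $\mathbb R^{k+1}$. We write $d_S$ for the distance function of a set $S$, and we put $U_r(S):=\{x: d_S(x)<r\}$ and $t_+:=\max\{t,0\}$. Smooth means $C^\infty$.

### 2.1. Prox-regular sets

Let $N(C;x)$ denote the proximal normal cone of $C$ at $x$. Given a real $r>0$, a nonempty closed set $C\subset\mathcal H$ is *$r$-prox-regular* if
$$\langle\zeta,x'-x\rangle\le\frac1{2r}\|\zeta\|\,\|x'-x\|^2\quad\text{for all }x,x'\in C,\ \zeta\in N(C;x).\tag{2.1}$$
It is *uniformly prox-regular* if this holds for some $r>0$. Since (2.1) is automatic when $\|x'-x\|\ge2r$, a union of $r$-prox-regular sets at mutual distances at least $2r$ is $r$-prox-regular.

**Proposition 2.1** (see [15]). *Let $C$ be $r$-prox-regular.*

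(a) *If $\zeta\in N(C;x)$ is a unit vector, then $d_C(x+t\zeta)=t$ for all $t\in[0,r]$.*

(b) *The metric projection $\operatorname{proj}_C$ is well defined and continuous on $U_r(C)$. The function $d_C$ is $C^1$ on $U_r(C)\setminus C$, and its gradient at $y$ is the unit vector $(y-\operatorname{proj}_C y)/d_C(y)\in N(C;\operatorname{proj}_Cy)$.*

**Definition 2.2.** A closed set $S\subset\mathcal H$ is *$r$-convex* if $\mathcal H\setminus S$ is a (possibly empty) union of open balls of radius $r$. The *index* $\operatorname{ind}S$ of a nonempty closed set is the least $m\ge1$ such that $S$ is an intersection of $m$ uniformly prox-regular subsets of $\mathcal H$. If there is no such $m$, we put $\operatorname{ind}S=\infty$.

We recall the proof of the following known fact.

**Lemma 2.3.** *Any intersection of $r$-prox-regular sets is $r$-convex.*

*Proof.* Let $y$ lie outside one of the sets, say $C$. If $d_C(y)\ge r$, then $B(y,r)$ misses $C$. Otherwise, by Proposition 2.1, the ball $B(\operatorname{proj}_Cy+r\nabla d_C(y),r)$ contains $y$ and misses $C$. ∎

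### 2.2. Semiconvex constraints

A function $g:\mathbb R^n\to\mathbb R$ is *$\gamma$-semiconvex* if $g+\frac\gamma2\|\cdot\|^2$ is convex. Its Clarke subdifferential $\partial g$ (see [3]) is locally bounded and has nonempty convex values and a closed graph. Moreover,
$$g(y)\ge g(x)+\langle\xi,y-x\rangle-\frac\gamma2\|y-x\|^2\quad\text{for all }x,y\in\mathbb R^n,\ \xi\in\partial g(x).\tag{2.2}$$

**Definition 2.4.** Let $\delta,r>0$. A function $g:\mathbb R^n\to\mathbb R$ is a *$(\delta,r)$-regular constraint* if it is $1$-Lipschitz and $(1/r)$-semiconvex, and if
$$\|\xi\|\ge\delta\quad\text{whenever }|g(x)|\le\delta r\text{ and }\xi\in\partial g(x).$$
It is a *regular constraint* if this holds for some $\delta,r>0$.

The next statement is the case of a single inequality in [1, Theorem 4.1]; see also [20]. The Slater direction required there is $-\xi_0/\|\xi_0\|$, where $\xi_0$ is the subgradient of least norm.

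**Proposition 2.5.** *Let $\gamma,\delta>0$, and let $g$ be $\gamma$-semiconvex with $\{g\le0\}\ne\emptyset$. If $\|\xi\|\ge\delta$ whenever $g(x)=0$ and $\xi\in\partial g(x)$, then $\{g\le0\}$ is $(\delta/\gamma)$-prox-regular.*

### 2.3. Genus

A *symmetric space* will mean a nonempty compact metric space $X$ with a continuous fixed-point-free involution $p\mapsto-p$. A mapping $\varphi$ on $X$ is *even* if $\varphi(-p)=\varphi(p)$, and *odd* if $\varphi(-p)=-\varphi(p)$. The (Krasnoselskii) *genus* $\operatorname{gen}X$ is the least $k$ for which there is a continuous odd mapping $X\to\mathbb R^k\setminus\{0\}$.

We use two forms of the Borsuk–Ulam theorem (see [10]). First, $\operatorname{gen}\mathbb S^k=k+1$. Second, if $\mathbb S^k$ is covered by at most $k+1$ closed sets, then one of them contains two antipodal points.

## 3. Representation by $n+1$ constraints

Two factors already produce very irregular sets.

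*Example 1.* Let $Z\subset\mathbb R^{n-1}$ be nonempty and closed. It is the zero set of a smooth function $\tau\ge0$ with bounded first and second derivatives. Hence
$$Z\times\{0\}=\{(x,t):t\le0\}\cap\{(x,t):\tau(x)-t\le0\}$$
has index at most $2$ in $\mathbb R^n$, by Proposition 2.5.

For a general $r$-convex set, we sort the boundary pieces of the exterior balls by their normal direction, as is done for normals in [16], but using only $n+1$ directions. This produces functions that are regular close to the set. Farther away they may have critical points at the level zero, and the next two lemmas remove these with uniform estimates. The first lemma relies on Minty's parametrization of a monotone graph [11]. The second follows the globalization scheme of Donaldson's estimated transversality [6].

**Lemma 3.1.** *For every $\beta>0$ there is $b=b(n,\beta)>0$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be $5$-Lipschitz and $5$-semiconvex, and let $x_0\in\mathbb R^n$. Then there is $(t,v)\in\mathbb R\times\mathbb R^n$ of norm at most $\beta$ such that*
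$$|f(x)+t+\langle v,x-x_0\rangle|+\|\xi+v\|\ge b\quad\text{for all }x\in B[x_0,1],\ \xi\in\partial f(x).\tag{3.1}$$

*Proof.* We may suppose $x_0=0$. Put $\Gamma:=\{(x,\xi):\|x\|\le1,\ \xi\in\partial f(x)\}$, and associate with $(x,\xi)\in\Gamma$ the vector $w:=\xi+6x\in B[0,11]$. For two points of $\Gamma$, (2.2) gives $\langle w-w',x-x'\rangle\ge\|x-x'\|^2$. Thus
$$\|x-x'\|\le\|w-w'\|\quad\text{and}\quad\|\xi-\xi'\|\le7\|w-w'\|.$$
It follows that
$$\Lambda:=\{(\langle\xi,x\rangle-f(x),-\xi):(x,\xi)\in\Gamma\}\subset\mathbb R^{n+1}$$
is the image of a subset of $B[0,11]\subset\mathbb R^n$ under a $24$-Lipschitz mapping.

For $b\le1$, the set $\Lambda$ is therefore covered by at most $c_nb^{-n}$ balls of radius $b$. So $U_{2b}(\Lambda)$ has Lebesgue measure at most $c_n'b$, where $c_n,c_n'$ depend only on $n$. Choose $b$ so small that $c_n'b$ is less than the measure of a ball of radius $\beta$ in $\mathbb R^{n+1}$. Then there is $(t,v)\notin U_{2b}(\Lambda)$ of norm at most $\beta$.

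If (3.1) failed at some $(x,\xi)\in\Gamma$, we would have $\|v+\xi\|<b$ and
$$|t-\langle\xi,x\rangle+f(x)|\le|f(x)+t+\langle v,x\rangle|+\|\xi+v\|<b.$$
This would put $(t,v)$ in $U_{2b}(\Lambda)$. ∎

For a smooth function $q$, set $\|q\|_{C^2}:=\sup(|q|+\|\nabla q\|+\|\nabla^2q\|)$.

**Lemma 3.2.** *For every $\varepsilon\in(0,1]$ there is $\sigma=\sigma(n,\varepsilon)>0$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be $4$-Lipschitz and $4$-semiconvex, and let $K\subset\mathbb R^n$ be nonempty. Then there is a smooth function $q$, vanishing outside $U_\varepsilon(K)$, such that $\|q\|_{C^2}\le\varepsilon$ and*
$$|(f+q)(x)|+\|\xi\|\ge\sigma\quad\text{for all }x\in K,\ \xi\in\partial(f+q)(x).$$

*Proof.* Take a maximal family of points $x_j\in K$ at mutual distances at least $\varepsilon/2$. The balls $B(x_j,\varepsilon/2)$ cover $K$. By comparison of volumes, each ball $B[x_j,3\varepsilon]$ contains at most $J:=13^n$ of these points. We can therefore divide the points into $J$ classes so that distinct points of the same class are more than $3\varepsilon$ apart.

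Fix a smooth function $\chi$ that equals $1$ on $B(0,\varepsilon/2)$ and has compact support in $B(0,\varepsilon)$. There is $D=D(n,\varepsilon)$ such that every function of the form
$$q_i(x)=\sum_{x_j\text{ in class }i}\chi(x-x_j)\big(t_j+\langle v_j,x-x_j\rangle\big),\qquad\|(t_j,v_j)\|\le\beta_i,$$
satisfies $\|q_i\|_{C^2}\le D\beta_i$. For $i=1,\dots,J$, define successively
$$\beta_i:=2^{-i}D^{-1}\min\{\varepsilon,b_1,\dots,b_{i-1}\},\qquad b_i:=b(n,\beta_i).$$
These numbers depend only on $n$ and $\varepsilon$.

Suppose $q_1,\dots,q_{i-1}$ have been chosen. Their sum has $C^2$ norm at most $\varepsilon\le1$, so $f+q_1+\dots+q_{i-1}$ is $5$-Lipschitz and $5$-semiconvex. Apply Lemma 3.1 to this function, with $\beta=\beta_i$, at each point $x_j$ of class $i$. This defines $q_i$.

On the balls $B(x_j,\varepsilon/2)$ of class $i$, the function $f+q_1+\dots+q_i$ then satisfies the required inequality with $b_i$ in place of $\sigma$. The later terms have total $C^2$ norm at most $\sum_{l>i}2^{-l}b_i\le b_i/2$. Hence $q:=q_1+\dots+q_J$ and $\sigma:=\frac12\min_ib_i$ have the stated properties. ∎

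We now prove the main result of this section.

**Theorem 3.3.** *For every $n\ge1$ there is $\delta_n\in(0,1)$ such that the following holds. If $r>0$ and $S\subset\mathbb R^n$ is nonempty and $r$-convex, then there are $(\delta_n,r)$-regular constraints $g_0,\dots,g_n$ with*
$$S=\{x:g_0(x)\le0,\dots,g_n(x)\le0\}$$
*and*
$$\min\{d_S(x),r/2\}^2\le50\,r\max_kg_k(x)\quad\text{for all }x\notin S.\tag{3.2}$$
*In particular, $S$ is the intersection of $n+1$ sets which are $\delta_nr$-prox-regular.*

*Proof.* If $S=\mathbb R^n$, take $g_k\equiv-r$. Assume that $S\ne\mathbb R^n$. By the rescaling $g\mapsto\frac r2\,g(\frac2r\,\cdot)$, it is enough to treat $r=2$. Put
$$A:=\{c:d_S(c)\ge1\},\qquad F(x):=1-d_A(x)^2.$$
The set $A$ is nonempty and closed, and $F\le0$ on $S$.

*Step 1: a lower bound for $F$.* Let $x\notin S$ and $d:=\min\{d_S(x),1\}$. Choose a ball $B(c,2)$ that contains $x$ and misses $S$, and put $c':=(x+c)/2$. For every $s\in S$,
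$$\|s-c'\|^2=\tfrac12\|s-x\|^2+\tfrac12\|s-c\|^2-\tfrac14\|x-c\|^2\ge1+\tfrac12d^2\ge\big(1+\tfrac15d^2\big)^2.$$
Thus $B[c',d^2/5]\subset A$. Since $\|x-c'\|<1$, we get $d_A(x)\le1-d^2/5$, and so
$$F(x)\ge\tfrac15\min\{d_S(x),1\}^2\quad\text{for all }x\notin S.\tag{3.3}$$

*Step 2: splitting by directions.* Let $e_0,\dots,e_n$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/n$, so $\max_k\langle z,e_k\rangle\ge\|z\|/n$ for all $z$. With $\theta:=1/(2n)$, define
$$\psi_k(z):=1-\|z\|^2-(\theta-\langle z,e_k\rangle)_+^2,\qquad f_k(x):=\max\Big\{-1,\ \max_{c\in A}\psi_k(x-c)\Big\}.$$
The gradient of $\psi_k$ is $4$-Lipschitz, and its norm is at most $4$ on $\{\psi_k\ge-1\}$. Hence $f_k$ is $4$-semiconvex and $4$-Lipschitz. Also $f_k\le\max\{-1,F\}$, so $f_k\le0$ on $S$. We claim that
$$\max_kf_k\ge\min\{F,1/2\}\quad\text{on }\mathbb R^n.\tag{3.4}$$
Indeed, let $c$ be a nearest point to $x$ in $A$, put $z:=x-c$, and choose $k$ with $\langle z,e_k\rangle\ge\|z\|/n$. If $\|z\|\ge1/2$, then $\psi_k(z)=F(x)$. Otherwise $\psi_k(z)\ge3/4-\theta^2\ge1/2$.

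*Step 3: regularity where $F$ is small.* Put $\kappa:=\theta^2/32$. We show that
$$F(x)\le\kappa,\quad|f_k(x)|\le\kappa,\quad\xi\in\partial f_k(x)\qquad\Longrightarrow\qquad\langle\xi,e_k\rangle\le-\theta.\tag{3.5}$$
Since $f_k(x)>-1$, the function $f_k$ coincides near $x$ with the maximum of the $C^1$ functions $\psi_k(\cdot-c)$ over the compact set $A\cap B[x,2]$. By [18, Theorem 10.31], $\partial f_k(x)$ is the convex hull of the vectors $\nabla\psi_k(z)$, where $z=x-c$, $c\in A$, and $\psi_k(z)=f_k(x)$.

For such a $z$, the number $\omega:=(\theta-\langle z,e_k\rangle)_+$ satisfies
$$\omega^2=1-\|z\|^2-f_k(x)\le F(x)-f_k(x)\le2\kappa.$$
Thus $\omega\le\theta/4$, and
$$\langle\nabla\psi_k(z),e_k\rangle=-2\langle z,e_k\rangle+2\omega\le-2\theta+4\omega\le-\theta.$$
This proves (3.5).

*Step 4: perturbation.* Put $K:=\{F\ge\kappa\}$ and $\varepsilon:=\kappa/8$. Let $q_k$ and $\sigma$ be given by Lemma 3.2 for $f_k$, $K$, and $\varepsilon$. Set
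$$g_k:=\frac{f_k+q_k}{10},\qquad\delta_n:=\frac{\min\{\sigma,\kappa\}}{40}.$$
Since $d_A\le1$ on $K$, we have $F\ge\kappa-3\varepsilon=5\varepsilon$ on $U_\varepsilon(K)$. In particular each $q_k$ vanishes on $S$, so $g_k\le0$ on $S$. Moreover, $|q_k|\le\frac12\min\{F,1/2\}$ outside $S$. By (3.4) and (3.3),
$$\max_kg_k(x)\ge\tfrac1{20}\min\{F(x),1/2\}\ge\tfrac1{100}\min\{d_S(x),1\}^2\quad\text{for all }x\notin S.$$
This gives both (3.2) and the representation of $S$.

It remains to check that $g_k$ is $(\delta_n,2)$-regular. It is $1$-Lipschitz and $\frac12$-semiconvex. Let $|g_k(x)|\le2\delta_n$ and $\xi\in\partial(f_k+q_k)(x)$, so that $|(f_k+q_k)(x)|\le\frac12\min\{\sigma,\kappa\}$. If $x\in K$, Lemma 3.2 gives $\|\xi\|\ge\sigma/2$. If $x\notin K$, then $F(x)<\kappa$ and $|f_k(x)|\le\kappa/2+\varepsilon\le\kappa$, so (3.5) gives $\|\xi\|\ge\theta-\varepsilon\ge\kappa$. In both cases $\|\xi/10\|\ge\delta_n$.

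The last assertion of the theorem follows from Proposition 2.5. ∎

Combining the theorem with Lemma 2.3, we obtain the announced characterization.

**Corollary 3.4.** *For a nonempty closed set $S\subset\mathbb R^n$, the following are equivalent.*

(a) *$S$ is $r$-convex for some $r>0$.*

(b) *For some $r>0$, $S$ is the intersection of a family of $r$-prox-regular sets.*

(c) *$S$ is the intersection of finitely many uniformly prox-regular sets.*

(d) *$\operatorname{ind}S\le n+1$.*

The number of constraints in Theorem 3.3 cannot be reduced, whatever constants are allowed.

**Proposition 3.5.** *Let $e\in\mathbb R^n$ be a unit vector. The $1$-convex set $S:=\bigcup_{j\ge1}B[5je,1/j]$ cannot be described by fewer than $n+1$ regular constraints.*

*Proof.* The set $S$ is $1$-prox-regular, hence $1$-convex. Suppose that $S=\{g_1\le0,\dots,g_m\le0\}$ with regular constraints and $m\le n$. After decreasing the constants, we may assume that all the $g_i$ are $(\delta,r)$-regular.

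Fix $j$, and put $c:=5je$ and $\varepsilon:=1/j$. The closed sets $\{u\in\mathbb S^{n-1}:g_i(c+\varepsilon u)=0\}$ cover $\mathbb S^{n-1}$. Hence one of the constraints, say $g$, vanishes at two points $c\pm\varepsilon u$. By (2.2), a subgradient of $g$ at either point is a proximal normal to $B[c,\varepsilon]$. It therefore has the form $\pm\lambda_\pm u$ with $\lambda_\pm\in[0,1]$.

Given $y\in\mathbb R^n$, choose the sign so that $\langle\pm u,y-c\rangle\ge0$, and apply (2.2) at $c\pm\varepsilon u$. This gives
$$g(y)\ge-\varepsilon-\frac{\|y-c\|^2+\varepsilon^2}r.$$
Now let $y$ minimize $g+\frac2r\|\cdot-c\|^2$. The minimum is at most $g(c)\le0$, so $\|y-c\|^2\le r\varepsilon+\varepsilon^2$. Further,
$$-\tfrac4r(y-c)\in\partial g(y)\quad\text{and}\quad|g(y)|\le\|y-c\|+\varepsilon.$$
For large $j$ this contradicts the $(\delta,r)$-regularity of $g$. ∎

*Remark 1.* Suppose we only require semiconvex constraints with $0\notin\partial g_i(x)$ whenever $g_i(x)=0$. For $n\ge2$, the set
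$$S:=\{(t,z)\in\mathbb R\times\mathbb R^{n-1}:\|z\|\le t^2\}$$
still needs at least $n$ of them. It is $\frac12$-convex, being the intersection of the $\frac12$-prox-regular sets $\{\langle u,z\rangle\le t^2\}$, $u\in\mathbb S^{n-2}$. With at most $n-1$ constraints, for each $t>0$ some $g_i$ would vanish at two points $(t,\pm t^2u)$. Its subgradients there would be nonnegative multiples of $(-2t,\pm u)$. Letting $t\to0$ along a suitable sequence, we would get $g_i(0)=0$ and, by convexity of the subdifferential, $0\in\partial g_i(0)$.

*Remark 2.* With $C_k:=\{g_k\le0\}$, inequality (3.2) gives $d_S^2\le50\,r\max_kd_{C_k}$ on $U_{r/2}(S)$. The exponent $2$ cannot be lowered by any choice of finitely many uniformly prox-regular factors. Take $S=(\{0\}\cup\{2^{-j}:j\ge0\})\times\{0\}\subset\mathbb R^2$, and let $y$ be the midpoint of two consecutive points at a small distance $h$. Then $d_S(y)=h/2$. If $C\supset S$ is $\rho$-prox-regular, averaging (2.1) at $\operatorname{proj}_Cy$ over these two points gives $d_C(y)\le h^2/(2\rho)$.

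*Remark 3.* Nonsmooth constraints are indispensable in Theorem 3.3. Consider a planar convex body whose corners are dense in its boundary. If it were described by finitely many regular $C^1$ constraints, Baire's theorem would put an open arc of its boundary inside a $C^1$ curve, which is impossible.

## 4. Subsets of a hypersurface

The set in Proposition 3.5 has index $1$, so that result says nothing about arbitrary prox-regular factors. To bound their number from below, we use the following configuration.

**Definition 4.1.** Let $X$ be a symmetric space and let $\ell>0$. A closed set $S\subset\mathcal H$ has an *$X$-gap of size $\ell$* if there are continuous mappings $a,\nu:X\to\mathcal H$, with $a$ even, $\nu$ odd, and $\|\nu\|\equiv1$, such that for all $p\in X$:

(i) $a(p)+t\nu(p)\notin S$ whenever $|t|\le\ell$;

(ii) $d_S(a(p)+u)<\ell/2$ whenever $u\perp\nu(p)$ and $\|u\|\le\ell$.

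*Remark 4.* Such a gap is also a gap of $S\times\mathcal H'$ in $\mathcal H\times\mathcal H'$, for any Hilbert space $\mathcal H'$. It is also a gap of $S\cup S'$ whenever $S'$ is closed and at distance at least $2\ell$ from $S$.

Condition (ii) forces each prox-regular set containing $S$ to have a well-defined upper and lower side near $a(p)$. Comparing the positions of the factors then produces an odd mapping.

**Proposition 4.2.** *Suppose that $S\subset\mathcal H$ has an $X$-gap of size $\ell$, and that $S=C_1\cap\dots\cap C_m$, where each $C_i$ is $\rho$-prox-regular with $\rho\ge16\ell$. Then $m\ge\operatorname{gen}X+1$.*

*In particular, if $S$ has $X$-gaps of arbitrarily small size, then $\operatorname{ind}S\ge\operatorname{gen}X+1$.*

*Proof.* For $(p,t)\in X\times[-\ell,\ell]$, put $y=y(p,t):=a(p)+t\nu(p)$. By (ii), $d_{C_i}(y)\le d_S(y)<3\ell/2<\rho$.

Suppose that $y\notin C_i$, and write
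$$x:=\operatorname{proj}_{C_i}y,\qquad\zeta:=\nabla d_{C_i}(y)=\alpha\,\nu(p)+\zeta',\qquad\zeta'\perp\nu(p).$$
Let $u:=\ell\zeta'/\|\zeta'\|$, with $u:=0$ if $\zeta'=0$. By (ii) there is $s\in S$ with $\|s-a(p)-u\|<\ell/2$. Then $\|s-x\|\le4\ell$, and (2.1) gives
$$\langle\zeta,s-y\rangle\le\langle\zeta,s-x\rangle\le\frac{8\ell^2}\rho\le\frac\ell2.$$
Consequently
$$\ell\|\zeta'\|-t\alpha=\langle\zeta,a(p)+u-y\rangle<\ell.$$
Since $\alpha^2+\|\zeta'\|^2=1$, this shows that $\alpha\ne0$. It also shows that $\alpha>0$ when $t=\ell$, because $\|\zeta'\|+|\alpha|\ge1$.

We may therefore define
$$h_i(p,t):=\begin{cases}\operatorname{sign}(\alpha)\,d_{C_i}(y)&\text{if }y\notin C_i,\\0&\text{if }y\in C_i.\end{cases}$$
By Proposition 2.1(b), the sign of $\alpha$ is locally constant where $y\notin C_i$. Hence $h_i$ is continuous, and $\partial_th_i=|\alpha|>0$ wherever $h_i\ne0$. A continuous function of $t$ with a positive derivative off its zero set is nondecreasing, so each $h_i(p,\cdot)$ is nondecreasing. Moreover,
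$$h_i(-p,-t)=-h_i(p,t),\qquad h_i(p,-\ell)\le0\le h_i(p,\ell).$$

By (i), the functions $h_1,\dots,h_m$ have no common zero. It follows that $\sum_ih_i(p,\cdot)$ is strictly increasing, negative at $-\ell$, and positive at $\ell$. Its unique zero $t(p)$ depends continuously on $p$, and $t(-p)=-t(p)$. Thus
$$p\longmapsto\big(h_1(p,t(p)),\dots,h_m(p,t(p))\big)$$
is a continuous, odd, nowhere vanishing mapping from $X$ into the $(m-1)$-dimensional space $\{z\in\mathbb R^m:\sum_iz_i=0\}$. Hence $\operatorname{gen}X\le m-1$. ∎

In the rest of this section, $n\ge2$ and $M\subset\mathbb R^n$ is a compact connected smooth embedded hypersurface, with or without boundary. Its unit normal bundle
$$\widetilde M:=\{(x,\nu):x\in M,\ \nu\perp T_xM,\ \|\nu\|=1\}$$
is a double cover of $M$, and it is a symmetric space under $(x,\nu)\mapsto(x,-\nu)$. Its genus is $1$ exactly when $M$ is two-sided. The set $M$ is $R$-prox-regular for some $R>0$, and $(T_xM)^\perp\subset N(M;x)$ for all $x\in M$ (see [7]). For the standard facts on collars, isotopies, and vector bundles used below, we refer to [8].

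**Lemma 4.3.** *For every sufficiently small $\ell>0$, some finite subset of $M$ has an $\widetilde M$-gap of size $\ell$.*

*Proof.* Fix a collar $\partial M\times[0,3)\subset M$ of the manifold boundary, and put $M_t:=M\setminus(\partial M\times[0,t))$ for $t=1,2$. By compactness of $M_1$, there is $L>0$ such that
$$d_M(x+u)\le L\|u\|^2\quad\text{for all }x\in M_1,\ u\in T_xM.\tag{4.1}$$
Let $\ell<\min\{R,1/(4L)\}$, and choose a finite set $S\subset M$ with $M\subset U_{\ell/4}(S)$.

We claim that there is a continuous mapping $(a,\nu):\widetilde M\to\widetilde M$ which commutes with the involution and satisfies $a(\widetilde M)\subset M_1\setminus S$. If $M$ is two-sided, send the two sheets of $\widetilde M$ to the two normals at one point of $M_1\setminus S$.

If $M$ is one-sided, then $\dim M\ge2$, and $\partial M\neq\emptyset$ by the Jordan–Brouwer theorem. The interior $\Omega$ of the manifold $M_1$ is connected and has dimension at least two. Hence a compactly supported isotopy of $\Omega$ moves the finite set $S\cap\Omega$ into $\partial M\times(1,2)$. Let $\Psi$ be its final diffeomorphism, and let $\pi:M\to M_2$ be the retraction along the collar. Then $\Psi^{-1}\circ\pi$ maps $M$ into $\Omega\setminus S$ and is homotopic to the identity of $M$. Lifting this homotopy to $\widetilde M$ proves the claim.

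Condition (i) of Definition 4.1 holds for $t=0$ by the claim. It holds for $0<|t|\le\ell$ because $d_M(a+t\nu)=|t|$. Condition (ii) follows from (4.1), since $d_S(a+u)<L\ell^2+\ell/4<\ell/2$. ∎

**Theorem 4.4.** *Let $M\subset\mathbb R^n$, $n\ge2$, be a compact connected smooth hypersurface, with or without boundary. For an integer $m\ge1$, the following are equivalent.*

(a) *There is $\rho>0$ such that every nonempty closed subset of $M$ is an intersection of $m$ sets which are $\rho$-prox-regular.*

(b) *There is $\rho>0$ such that every nonempty finite subset of $M$ is an intersection of $m$ sets which are $\rho$-prox-regular.*

(c) *$m\ge\operatorname{gen}\widetilde M+1$.*

*When these hold, the factors can be taken to be smooth hypersurfaces contained in $U_1(M)$.*

*Proof.* Clearly (a) implies (b). Lemma 4.3 and Proposition 4.2 show that (b) implies (c).

Assume (c), and let $\varphi:\widetilde M\to\mathbb R^{m-1}\setminus\{0\}$ be continuous and odd. The formulas $v_j(x):=\varphi_j(x,\nu)\nu$, $j=1,\dots,m-1$, define normal vector fields on $M$ with no common zero. By approximation we may take these fields to be smooth, and we extend them to smooth compactly supported fields on $\mathbb R^n$.

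Let $S\subset M$ be nonempty and closed, and let $\tau$ be a smooth function on $\mathbb R^n$ with zero set $S$. After multiplying $\tau$ by a small positive constant, the mappings $\tau v_j$ and their first two derivatives are bounded by $\frac12\min\{1,R\}$. Then $\Phi_j:=\mathrm{Id}+\tau v_j$ is a diffeomorphism of $\mathbb R^n$, and $\Phi_j$, $\Phi_j^{-1}$, and $D\Phi_j$ are $2$-Lipschitz. By [7, Theorem 4.19], such a diffeomorphism maps $R$-prox-regular sets to $\rho$-prox-regular sets, where $\rho\in(0,R]$ depends only on $R$.

It remains to show that
$$S=M\cap\Phi_1(M)\cap\dots\cap\Phi_{m-1}(M).$$
Each $\Phi_j$ fixes $S$ pointwise, which gives one inclusion. Conversely, let $y$ belong to the intersection, and write $y=x+\tau(x)v_j(x)$ with $x\in M$. By Proposition 2.1(a), $\|\tau(x)v_j(x)\|=d_M(y)=0$. Thus $x=y$ and $\tau(y)v_j(y)=0$. This holds for every $j$, so $\tau(y)=0$, that is, $y\in S$. ∎

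*Example 2.* Let $M\subset\mathbb R^3$ be a Möbius band. The space $\widetilde M$ is connected and has an odd mapping onto $\mathbb S^1$, so its genus is $2$. Hence the nonempty finite subsets of $M$ can all be written as intersections of three prox-regular sets with a common radius, but not of two.

## 5. Sets with prescribed index

Thickened projective spaces provide hypersurfaces of any genus.

**Theorem 5.1.** *Let $m\ge2$ and $n\ge2$.*

(a) *If $n\ge2m-3$, there is a closed discrete subset of $\mathbb R^n$ of index $m$.*

(b) *If $n\ge2m-2$, there is a compact subset of $\mathbb R^n$ of index $m$ which has $\mathbb S^{m-2}$-gaps of arbitrarily small size.*

*Proof.* Put $k:=m-2$, so that $n\ge2k+1$. By Whitney's embedding theorem, there is an even smooth mapping $a:\mathbb S^k\to\mathbb R^n$ that induces an embedding of $\mathbb RP^k$. Let $\Sigma$ be its image, $\mathcal N$ its normal bundle, and $\lambda$ its tautological line bundle.

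The bundle $\operatorname{Hom}(\lambda,\mathcal N)$ has rank $n-k>k$, so it has a nowhere vanishing smooth section. Equivalently, there is an odd smooth unit vector field $\nu$ on $\mathbb S^k$ with $\nu(p)\perp T_{a(p)}\Sigma$. Let $E\subset\mathcal N$ be the orthogonal complement of $\nu$. It has rank $n-k-1\ge1$. For small $\eta>0$, the set
$$M:=\{x+w:x\in\Sigma,\ w\in E_x,\ \|w\|\le\eta\}$$
is a compact connected smooth hypersurface, on which $d_\Sigma(x+w)=\|w\|$.

The mapping $p\mapsto(a(p),\nu(p))$ identifies $\mathbb S^k$ with the part of $\widetilde M$ lying over $\Sigma$. The deformation retraction of $M$ onto $\Sigma$ lifts to an odd mapping $\widetilde M\to\mathbb S^k$. There are thus odd mappings in both directions, and
$$\operatorname{gen}\widetilde M=\operatorname{gen}\mathbb S^k=m-1.$$

(a) By Lemma 4.3, there are finite sets $S_j\subset M$ with $\widetilde M$-gaps whose sizes tend to zero. By Theorem 4.4, $S_j=C_{j,1}\cap\dots\cap C_{j,m}$, where the sets $C_{j,i}\subset U_1(M)$ are $\rho$-prox-regular and $\rho$ does not depend on $j$. Choose $v\in\mathbb R^n$ with $\|v\|\ge\operatorname{diam}M+2+2\rho$, and put
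$$S:=\bigcup_{j\ge1}(S_j+jv).$$
This closed discrete set is the intersection of the $m$ sets $\bigcup_j(C_{j,i}+jv)$, each of which is $\rho$-prox-regular. On the other hand, Remark 4 and Proposition 4.2 give $\operatorname{ind}S\ge m$.

(b) Now $E$ has rank greater than $k$, so it has a smooth unit section $b$. Put
$$Z:=\{0\}\cup\{1/j:j\ge1\},\qquad S:=\{y\in M:d_\Sigma(y)\in Z\}.$$
The set $S$ is compact, and $\operatorname{ind}S\le m$ by Theorem 4.4.

For small $\ell>0$, choose $s\in(0,\ell)\setminus Z$ and put $a_s(p):=a(p)+s\,b(a(p))$. Let $\nu_s(p)$ be the unit normal to $M$ at $a_s(p)$ with $\langle\nu_s(p),\nu(p)\rangle>0$. Then $a_s$ is even, $\nu_s$ is odd, and both are continuous. Since $a_s(p)\in M\setminus S$, condition (i) of Definition 4.1 holds as in Lemma 4.3.

Let $u\perp\nu_s(p)$ with $\|u\|\le\ell$. As in (4.1), the point $a_s(p)+u$ is within $L\ell^2$ of some $y\in M$, where $L$ does not depend on $\ell$. For small $\ell$ we have $d_\Sigma(y)\le3\ell$. Every $t\in[0,1]$ exceeds a point of $Z$ by an amount between $0$ and $t^2$. Moving $y$ toward $\Sigma$ in its fiber therefore shows that $d_S(y)\le9\ell^2$. Hence (ii) holds as soon as $(L+9)\ell<1/2$.

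Thus $S$ has $\mathbb S^k$-gaps of arbitrarily small size, and Proposition 4.2 gives $\operatorname{ind}S\ge m$. ∎

Together with Corollary 3.4, this determines the order of growth of the number of factors.

**Corollary 5.2.** *For $n\ge2$, the largest finite index $I(n)$ of a subset of $\mathbb R^n$ satisfies*
$$\Big\lfloor\frac{n+3}2\Big\rfloor\le I(n)\le n+1.$$

In infinite dimensions there is no bound, and $r$-convexity no longer characterizes finite intersections.

**Theorem 5.3.** *Let $\mathcal H$ be an infinite-dimensional Hilbert space.*

(a) *For every integer $m\ge1$, some subset of $\mathcal H$ has index $m$.*

(b) *Some nonempty $1$-convex subset of $\mathcal H$ is not a finite intersection of uniformly prox-regular sets.*

*Proof.* (a) The case $m=1$ is trivial. Fix an orthonormal sequence $(e_j)$ and, for $m\ge2$, identify $\mathbb R^{2m-2}$ with $V_m:=\operatorname{span}\{e_1,\dots,e_{2m-2}\}$. Let $S_m\subset V_m$ be the compact set of Theorem 5.1(b), dilated so that its $m$ factors are $1$-prox-regular. The cylinder $Q_m:=S_m+V_m^\perp$ is the intersection of the corresponding $m$ cylinders, which are $1$-prox-regular. By Remark 4 and Proposition 4.2, $\operatorname{ind}Q_m=m$.

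(b) The functional $\langle e_1,\cdot\rangle$ is bounded on each $Q_m$. We may therefore translate these sets along $e_1$ so that their mutual distances are at least $3$. Their union $Q$ is then closed.

Let $x\notin Q$. If $d_Q(x)\ge1$, then $B(x,1)$ misses $Q$. Otherwise $d_{Q_m}(x)<1$ for some $m$, and Lemma 2.3 gives an open unit ball that contains $x$ and misses $Q_m$. This ball lies in $U_3(Q_m)$, so it misses $Q$. Hence $Q$ is $1$-convex.

By Remark 4, for every $m\ge2$ the set $Q$ has $\mathbb S^{m-2}$-gaps of arbitrarily small size. Proposition 4.2 gives $\operatorname{ind}Q=\infty$. ∎

## 6. Application to semi-infinite optimization

Let $W$ be an arbitrary nonempty index set and let $\gamma,\delta>0$. Given $\gamma$-semiconvex functions $f$ and $f_w$, $w\in W$, on $\mathbb R^n$, consider the problem
$$(\mathcal P)\qquad\text{minimize }f(x)\quad\text{subject to}\quad f_w(x)\le0\ \text{ for all }w\in W.$$
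Assume that $(\mathcal P)$ has a solution, and let $\mu$ be its optimal value. Under a joint Slater-type condition and compactness assumptions on the active indices, the feasible set is uniformly prox-regular [1, Corollary 4.2]. The next result describes what remains true when each constraint is only qualified on its own.

**Proposition 6.1.** *Assume that $\|\xi\|\ge\delta$ whenever $w\in W$, $f_w(x)=0$, and $\xi\in\partial f_w(x)$. Put $r:=\delta/\gamma$.*

(a) *The feasible set of $(\mathcal P)$ is described by $n+1$ constraints which are $(\delta_n,r)$-regular and satisfy the error bound* (3.2).

(b) *If also $\|\xi\|\ge\delta$ whenever $f(x)=\mu$ and $\xi\in\partial f(x)$, then the same holds for the solution set of $(\mathcal P)$.*

*Proof.* By Proposition 2.5, each set $\{f_w\le0\}$ is $r$-prox-regular. In case (b), so is $\{f\le\mu\}$. The feasible set, and in case (b) the solution set, are therefore $r$-convex by Lemma 2.3. Now apply Theorem 3.3. ∎

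## 7. Concluding remarks

In $\mathbb R^n$, the nonempty finite intersections of uniformly prox-regular sets are exactly the nonempty sets that are $r$-convex for some $r>0$. The number of factors needed grows linearly with $n$. It is exactly $n+1$ for regular constraints. For the closed subsets of a compact connected smooth hypersurface $M$, with a common radius, it is exactly $\operatorname{gen}\widetilde M+1$.

We have not determined the exact value of $I(n)$ within the bounds of Corollary 5.2, nor the best constant $\delta_n$. The proof of Theorem 5.1(a) shows that $I(n)\ge\operatorname{gen}\widetilde M+1$ for every such hypersurface $M\subset\mathbb R^n$. We do not know whether equality holds for some $M$.
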